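# Tight Bounds for Projections with Clustering Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection step used to learn linear models whose coefficients take few distinct values. This step is a k-means problem on the line, and choosing the number of clusters $Q$ calls for its optimal value for every $Q\le K$. Dynamic programming gives these values in $O(dK)$ operations on $d$ sorted weighted points, and it has been asked whether near-linear time is possible. We prove that dynamic programming is optimal up to subpolynomial factors, for every polynomial relation between $K$ and $d$, unless the Strong Exponential Time Hypothesis fails. The whole curve then needs time $d^{2-o(1)}$, although each of its points takes $O(d\log d)$. For unit weights we obtain the bound $d^{3/2-o(1)}$. In contrast, a sparsity constraint adds nothing to the cost of a single projection: we project exactly on $k$-sparse, $Q$-clustered vectors in $O(d+k\log k)$ operations for any $Q$.

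## 1. Introduction

Forcing the coefficients of a linear model to take only $Q$ values groups its features and makes the model easier to read and to store. Roulet, Fogel, d'Aspremont and Bach [2015] fit such models by projected gradient. Their projection is a k-means problem on the line, which can be solved exactly. With weights on the points, the same problem covers projection in a diagonal metric and optimal quantization of a histogram. Here, we ask what this exact step costs when $Q$ is unknown, and when the model must also be sparse.

For a single $Q$ the situation is well understood. The dynamic program of Bellman [1973] takes $O(dQ)$ operations after sorting when combined with matrix searching [Wu, 1991]. Parametric search reduced the dependence on $Q$ [Aggarwal et al., 1994; Schieber, 1998], and Chi and Lian [2026] recently reached $O(d\log d)$.

Choosing $Q$, on the other hand, usually means inspecting the optimal cost as a function of $Q$. The dynamic program returns this whole curve in quadratic time, while the faster methods return one point. Grønlund et al. [2017, §2.4] ask whether the curve can be computed in time $d\log^{O(1)}d$. Axiotis and Tzamos [2019] give a related lower bound for general Monge graphs by perturbing each edge separately. That argument does not apply to k-means, whose input can be read in linear time.

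We answer the question negatively under the Strong Exponential Time Hypothesis (SETH) [Impagliazzo and Paturi, 2001]. First, we hide a Boolean formula in a perturbed arithmetic progression, which gives the bound $d^{3/2-o(1)}$ for unit weights. This uses two known ideas, drawing formulas in grids [Abboud et al., 2016; Abboud and Bringmann, 2018] and storing assignments as residues [Stockmeyer and Meyer, 1973].

We then prove our main result, Theorem 4.2: with weights, the first $K$ values need time $(dK)^{1-o(1)}$. The key is a set of $O(M\log M)$ points on which the last cluster boundary moves through $\Omega(M/\log M)$ predictable positions as $Q$ varies. Its analysis adapts the path-shifting proof of semiconcavity from optimal control [Cannarsa and Sinestrari, 2004].

Finally, we turn to sparse models. Roulet et al. [2015] project on $k$-sparse, $Q$-clustered vectors in $O(k^2Q)$ operations, and Yu and Jin [2026] treat a weighted version by dynamic programming. We show that some exact projection is close to the result of hard thresholding followed by clustering. This removes the need for a table over all cluster counts and gives an $O(d+k\log k)$ algorithm.

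## 2. Projections & paths

Given values $x_1\le\dots\le x_d$ and weights $\omega_j>0$, let $f(Q)$ be the optimal value of

$$
\begin{array}{ll}
\text{minimize} & \sum_{j=1}^d \omega_j(x_j-w_j)^2\\
\text{subject to} & w \text{ has at most } Q \text{ distinct entries,}
\end{array}
$$

in the variable $w\in\mathbb R^d$. We use three standard facts [Wu, 1991; Grønlund et al., 2017].

- **(F1)** In an optimal partition, no point is strictly closer to another group's mean than to its own. Some optimal partition consists of intervals and keeps equal values together.
- **(F2)** Merging groups with weights $\lambda,\lambda'$ and means $\mu,\mu'$ raises the cost by $\frac{\lambda\lambda'}{\lambda+\lambda'}(\mu-\mu')^2$.
- **(F3)** The cost $C(u,v)$ of the group $\{u+1,\dots,v\}$ is Monge: $C(u,v')+C(v,u')\le C(u,u')+C(v,v')$ for $u\le v\le v'\le u'$.

### 2.1. Sites

We describe instances by their possible cluster boundaries. A *site* is a pair $(t,e)$, with *abscissa* $t$ and *lift* $e$. A list of sites with $t_0<\dots<t_d$ is *admissible* if the points $(t_j,t_j^2+e_j)$ form a convex polygonal line. It defines an instance in which $\omega_j=t_j-t_{j-1}$ and $x_j$ is the slope of the $j$th segment.

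A partition into intervals is then a path through the sites. A step from $(t,e)$ to $(t',e')$ is a group with weight and mean

$$
\lambda=t'-t,\qquad \mu=t+t'+(e'-e)/\lambda. \tag{1}
$$

We call $\lambda$ the length of the step and give the step the cost

$$
c(\lambda,e,e')=\frac{\lambda^3}{3}+2\lambda(e+e')-\frac{(e'-e)^2}{\lambda}. \tag{2}
$$

Expanding shows that $-\lambda\mu^2=c(\lambda,e,e')-\frac43(t'^3-t^3)-4(t'e'-te)$. The k-means cost is $\sum_j\omega_jx_j^2-\sum\lambda\mu^2$, so it equals the path cost plus an explicit constant determined by the instance and the two end sites. Computing $f(Q)$ therefore amounts to computing the least cost $E(Q)$ of a $Q$-step path from the first site to the last.

Costs and admissibility are invariant under translation and reflection of $t$. A path is *$\tau$-optimal* if it minimizes its cost plus $\tau$ times its number of steps among paths with the same ends.

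### 2.2. Computational model

In the lower bounds, values and weights are integers of $O(\log d)$ bits, algorithms run on a word RAM, and each $f(Q)$ is only required to within additive error $1$. Formulas use binary AND and OR gates over literals. We assume the following.

**Hypothesis H.** There is no $\varepsilon>0$ such that satisfiability of formulas with $n$ variables and size $2^{o(n)}$ is decidable in time $O(2^{(1-\varepsilon)n})$.

Bounded-width CNFs are such formulas, so SETH implies H. Our reductions are deterministic, and the randomized form of H gives the same bounds for randomized algorithms.

## 3. Encoding formulas

### 3.1. Walks

We begin by turning satisfiability into a search for near-arithmetic progressions. Given an integer $g$, a *$\delta$-walk* is an integer sequence $\phi_0,\phi_1,\dots$ with increments in $\{g\delta,g\delta+1\}$.

**Proposition 3.1.** *Let $F$ be a formula of size $2^{o(\nu)}$ on $2\nu+\nu'$ variables, with $\nu'=O(\nu)$. In time $2^{\nu+\nu'+o(\nu)}$ one can compute integers $g\ge3$ and $H\ge1$ bounded by $2^{o(\nu)}$, an integer $2^\nu\le P\le2^{\nu+o(\nu)}$, and sets of integers $\Sigma_0^\alpha,\dots,\Sigma_H^\alpha\subset[0,R)$ for $0\le\alpha<2^{\nu'}$, where $R=g(H+1)P$, with the following properties.*

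*(i) $F$ is satisfiable if and only if, for some $\alpha$ and some $0\le\delta<P$, a $\delta$-walk has $\phi_i\in\Sigma_i^\alpha$ for all $i\le H$.*

*(ii) If $0\le\delta<P$, $1\le i\le H$, and a $\delta$-walk has $\phi_j\in\Sigma_j^\alpha$ for all $j<i$, then $0\le\phi_i<R$ and $\phi_i\not\equiv-1\pmod g$.*

**Proof.** Let $b=\lceil2\log_2\nu\rceil$. For large $\nu$ there are $\lceil\nu/b\rceil$ distinct primes in $(2^b,2^{b+1})$. Let $P$ be their product. A residue $a$ modulo $P$ encodes $\nu$ variables, read from the $b$ low bits of $a\bmod p$ for each prime $p$. Every assignment occurs, by the Chinese remainder theorem. We encode the first $\nu$ variables by $a$, the next $\nu$ by $a+\delta$, and the rest by the bits of $\alpha$.

We draw $F$ as a set of cells $(i,y)\in[0,H]\times[0,W]$, with row $i$ and lane $y$. A move goes from $(i,y)$ to $(i+1,y)$ or $(i+1,y+1)$. The entry $(0,0)$ and the exit $(H,W)$ are alone in their rows.

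- A literal is a straight wire whose $2^{b+1}$ interior cells are labeled by that literal.
- For an AND, the exit of the first drawing is the entry of the second.
- For an OR, extend the shorter drawing by a straight wire and place the two side by side, with one empty lane between them. Join a new entry to their entries by a straight and a diagonal wire. Join their exits to a new exit by a diagonal and a straight wire.

No move crosses an empty lane. By induction, an assignment satisfies $F$ exactly when one can go from entry to exit while avoiding false literals. Both $H$ and $W$ are polynomial in $\nu$ and the size of $F$.

Set $g=W+3$. For each cell $(i,y)$ and each $0\le u<(H+1)P$, put $gu+y$ in $\Sigma_i^\alpha$ unless the cell carries a literal of one of these kinds:

- a literal of the third group that is false under $\alpha$;
- a literal of the first group, stored modulo $p$, that is false when read from $u\bmod p$, with $i\equiv0\pmod p$;
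- a literal of the second group, stored modulo $p$, that is false when read from $u\bmod p$, with $i\equiv1\pmod p$.

For $i=0$ keep only $u<P$.

A $\delta$-walk starting in $\Sigma_0^\alpha$ has the form $\phi_i=g(a+i\delta)+y_i$, where $a<P$, $y_0=0$, and $y_i-y_{i-1}\in\{0,1\}$. Lane $W+1$ is empty, so $y_i\le W+1=g-2$ up to and including the first index with $\phi_i\notin\Sigma_i^\alpha$. This gives (ii). Each literal wire meets rows of every residue modulo $p$. In rows $i\equiv0$ and $i\equiv1$, the number $a+i\delta$ is congruent to $a$ and $a+\delta$ respectively. A wire can therefore be crossed exactly when its literal is true, which gives (i). ∎

### 3.2. Unit weights

On an arithmetic progression, optimal groups have sizes $L$ or $L+1$ in any order. Small lifts make this choice of order search for a walk.

**Theorem 3.2.** *Under H, for no $\varepsilon>0$ can one compute $f(Q)$ for all $Q\le4\sqrt d$ in time $O(d^{3/2-\varepsilon})$, even with unit weights.*

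**Proof.** Apply Proposition 3.1 with $\nu=\nu'=\lceil n/3\rceil$. On the integers, lay out one block of length $(H+1)R$ for each $\alpha$. Separate consecutive blocks by gaps of length $2(g+1)R$, and add a margin of length $6R^2$ at each end. The total length satisfies $d\le14R^2=2^{2\nu+o(\nu)}$.

Label position $iR+\phi$ of block $\alpha$, where $0\le\phi<R$, by

$$
\zeta=\begin{cases}-1&\text{if } i=0\text{ and }\phi\in\Sigma_0^\alpha,\\ 0&\text{if } i\ge1\text{ and }\phi\in\Sigma_i^\alpha,\text{ or if }\phi\equiv-1\pmod g,\\ 2&\text{otherwise.}\end{cases}
$$

Positions outside the blocks have label $0$. With $\eta=1/(100d)$, the sites $(j,\eta\zeta_j)$ are admissible and give unit weights. By (2), a path with vertices $j_q$ and step lengths $\lambda_q$ costs

$$
\frac13\sum_q\lambda_q^3+2\eta\sum_q\zeta_{j_q}(\lambda_q+\lambda_{q+1})-r,\qquad 0\le r\le9\eta^2d\le\eta. \tag{3}
$$

Call $Q$ *good* if $LQ\le d\le(L+1)Q$ for some $L=R+g\delta$ with $0\le\delta<P$. Then $Q\le d/R\le4\sqrt d$. Let $E_0(Q)$ be the minimum of the first term in (3). It is attained exactly by the *balanced* paths, whose steps lie in $\{L,L+1\}$. On other paths this term is larger by at least $1/3$, while the second term has magnitude at most $8\eta d=0.08$.

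Suppose $F$ is unsatisfiable. A balanced path meets at most one label $-1$ in each block. If it meets one, it then follows a $\delta$-walk, so by (i) and (ii) it meets a label $2$ in the same block. Since $2\cdot2L\ge2L+2$, each block contributes a nonnegative amount to the second term. Hence $E(Q)\ge E_0(Q)-\eta$ for all good $Q$.

Suppose $F$ is satisfiable, and take the walk in (i). It gives a path across block $\alpha$ with steps in $\{L,L+1\}$, one label $-1$, and all other labels $0$. Extend it in both directions. As $g$ divides $L$, at most $g-1$ steps of length $L+1\le2R$ reach the residue $-1$ modulo $g$ within the adjacent gap. Steps of length $L$ then cross the other blocks on labels $0$. The path can be completed in each margin, because every integer at least $L(L-1)$ is a sum of copies of $L$ and $L+1$. Its number of steps $Q$ is good, and $E(Q)\le E_0(Q)-4\eta$.

Multiplying the values by $1/\eta$ makes them integers and separates the two cases by at least $300d$. The supposed algorithm thus decides $F$ in time $2^{(3-2\varepsilon)\nu+o(\nu)}$, where we may assume $\varepsilon\le1/2$. ∎

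This already rules out near-linear time. However, the construction stops at exponent $3/2$, since $K$ clusters have average size $d/K$ and can probe only about $d/K$ different step lengths.

## 4. Optimality of dynamic programming

To reach $dK$, we keep the formula in a few clusters with many possible boundaries, and let the remaining clusters select $\delta$. The difficulty is that these remaining clusters contain very few points each, yet they must place one boundary with precision about $1/K$.

### 4.1. Steering a boundary

We use a grid that is refined gradually and stretched slowly. Let $A$ be a power of two, to be taken as a large absolute constant, and let $M$ be a much larger power of two. Put

$$
h_s=\frac{2^{-s}}{4A},\qquad L_s=AMh_s,\qquad Z_s=2M-4L_s,\qquad s=0,\dots,S,
$$

where $h_S=1/M$. Thus $Z_0=M$, $Z_{s+1}=Z_s+2L_s$ and $L_s\ge A$. Sites are indexed by numbers $z\in[M,\bar Z]$, with $\bar Z=Z_S+A$, and have abscissa $\psi(z)=z^2/(2M)$. They are

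- all multiples of $h_0$, with lift $0$;
- for each $s<S$, all odd multiples $z\ge Z_s+L_s$ of $h_{s+1}$, with lift

$$
e_s(z)=\rho_s(z)\,\big(\psi(z)-\psi(z-h_{s+1})\big)\big(\psi(z+h_{s+1})-\psi(z)\big).
$$

Here $\rho_s$ equals $1$ up to $Z_{s+1}-L_s/2$, decreases linearly to $0$ at $Z_{s+1}$, and vanishes afterwards.

There are $O(M\log M)$ sites. On $[Z_s,Z_s+L_s]$ they are exactly the multiples of $h_s$, all with lift $0$. A lifted site has two unlifted neighbors and lies between the parabola and their chord, so the list is admissible. When $\rho_s(z)=1$ the site lies on that chord and separates equal values. We call it *flat*. Finally, we append a *terminal* site whose two coordinates are within $M^{-2}$ of $(\psi(\bar Z)+0.9,\,0)$.

**Proposition 4.1.** *Let $\ell\in[1,1.1]$ and $\tau=2\ell^3/3$. Every $\tau$-optimal path from the first site to the terminal has $O(M)$ steps, and its last step has length $\ell+O(\log M/M)$.*

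**Proof.** *Step lengths.* By (1), every group has mean $t+t'+O(1/A)$. By (F2), merging consecutive steps therefore costs

$$
\frac{\lambda\lambda'}{\lambda+\lambda'}\big(\lambda+\lambda'+O(1/A)\big)^2. \tag{4}
$$

We have $2/3\le\tau<0.89$. A step of length at least $2$ can be split near its middle with gain larger than $\tau$. A step of length at most $1/10$ can then be merged with a neighbor at cost less than $\tau$. So a $\tau$-optimal path with at least two steps has all lengths in $(1/10,2)$, and it has $O(M)$ steps. Since $1\le\psi'\le2$, its increments in $z$ lie in $(1/20,2)$.

*Second differences.* Let $G(z)$ be the least penalized cost of reaching site $z$. We claim that for every $s$ and every site $w$ with $\bar Z-6\le w\le\bar Z-h_s$,

$$
G(w+h_s)+G(w-h_s)-2G(w)\le Ch_s/M, \tag{5}
$$

where $C$ is a constant.

Write $h=h_s$. By (F1), there is a $\tau$-optimal path to $w$ with no flat vertex. Let $z_0<\dots<z_r$ be its vertices in the middle half of $[Z_s,Z_s+L_s]$. For indices $i,j\in\{1,\dots,r\}$ to be chosen, form one path by adding $h$ to $z_i$ and all later vertices. Form another by subtracting $h$ from $z_j$ and all later vertices.

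The shifted vertices are sites. Indeed, multiples of $h$ remain multiples of $h$ beyond $Z_s$. For $s'\ge s$, an odd multiple of $h_{s'+1}$ remains an odd multiple, and it stays in its allowed range because it was not flat. The two paths end at $w\pm h$ and have as many steps as the original. It suffices to bound the sum of their cost changes by $O(h/M)$.

Consider first the steps after $z_{\max(i,j)}$, which are shifted in both paths. A step with increment $m$ has its length changed by exactly $\pm mh/M$. The function $e_{s'}$ is $O(h_{s'}/M)$-Lipschitz, and its second derivative is $O(M^{-2})$ away from the two corners of $\rho_{s'}$. Moreover, (2) has bounded first and second derivatives in the range considered. Each step therefore contributes $O(h^2/M^2)$, apart from $O(1)$ steps near each corner, which contribute a further $O(hh_{s'}/M)$. Summing over $O(M)$ steps and over $s'$ gives $O(h/M)$.

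For the remaining steps, let $m_q=z_q-z_{q-1}\in h\mathbb Z$ and $y_q=(z_q+z_{q-1})/2$. Step $q$ costs $m_q^3\varphi(y_q)$, where $\varphi(y)=y^3/(3M^3)$ and $1/M\le\varphi'\le4/M$. There are two cases.

If the $m_q$ are not all equal, choose adjacent indices $i,j$ with $m_i+h\le m_j$. Only steps $i$ and $j$ remain to be counted. Their midpoints move by at most $h$, so they contribute

$$
\big((m_i+h)^3-m_i^3\big)\varphi(y_i)-\big(m_j^3-(m_j-h)^3\big)\varphi(y_j)+O(h/M).
$$

The first bracket is $O(h)$ and is at most the second, while $|\varphi(y_i)-\varphi(y_j)|=O(1/M)$. The contribution is at most $O(h/M)$.

If all $m_q$ equal $m$, choose $i=1$ and $j=r$. Using $1/M\le h$, steps $1,\dots,r$ contribute

$$
3m^2h\big(\varphi(y_1)-\varphi(y_r)\big)+m^3h\sum_{q=2}^r\varphi'(y_q)+O(h^2)
=-2m^2h\big(\varphi(y_r)-\varphi(y_1)\big)+O(h^2),
$$

where the implied constants do not depend on $A$. Now $m>1/20$ and $\varphi(y_r)-\varphi(y_1)\ge L_s/(4M)=Ah/4$. The contribution is negative once $A$ is large enough. We fix such an $A$, and (5) follows.

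*Approximate concavity.* Take a $\tau$-optimal path to the terminal. Let $u<v$ be its last two vertices before the terminal, and let $\lambda_1,\lambda_2,\lambda_3$ be its last three step lengths. These steps start in $[\bar Z-6,\bar Z]$, where the grid has spacing $h=1/M$, the lifts vanish, and $\psi'=2+O(1/M)$. Set

$$
\sigma=\frac{G(v)-G(u)}{v-u}=2\Big(\frac{\lambda_2^2}{3}+\frac{\tau}{\lambda_2}\Big)+O(1/M),
$$

$$
\beta(w)=(w-u)\log\frac{v-u}{w-u}+(v-w)\log\frac{v-u}{v-w}.
$$

Let $w\in(u,v)$ be a site at distance $\Delta\le1$ from $\{u,v\}$. The largest $h_s\le\Delta$ satisfies $h_s\ge\Delta/(4A)$. Since $\beta''\le-1/(2\Delta)$ on $(w-h_s,w+h_s)$, the second difference of $\beta$ at this scale is at most $-h_s/(8A)$. By (5), the function

$$
G(w)-G(u)-\sigma(w-u)+\frac{9AC}{M}\beta(w)
$$

has a negative second difference at each interior site. Its minimum over the sites of $[u,v]$ is therefore attained at an end, where it is zero. Evaluating at $u+h$ and $v-h$ gives

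$$
\frac{G(u+h)-G(u)}{h}\ge\sigma-O\Big(\frac{\log M}{M}\Big),\qquad
\frac{G(v)-G(v-h)}{h}\le\sigma+O\Big(\frac{\log M}{M}\Big).
$$

*Conclusion.* Lengthening the step into $u$ bounds the first quotient above by $2\lambda_1^2+O(h)$. Shortening the step into $v$ bounds the second below by $2\lambda_2^2-O(h)$. Moving $u$ by $\pm h$ cannot improve the path, so $\lambda_1=\lambda_2+O(h)$. Hence

$$
\lambda_2^2=\frac{\lambda_2^2}{3}+\frac{\tau}{\lambda_2}+O\Big(\frac{\log M}{M}\Big),
$$

that is, $\lambda_2=\ell+O(\log M/M)$. Moving $v$ to $v-h$ shows that $\lambda_3\ge\lambda_2-O(h)>0.95$, so $v<\bar Z$. We can then also move $v$ to $v+h$, which gives $\lambda_3=\lambda_2+O(h)$. ∎

### 4.2. Main result

We now place the formula between two steering devices.

**Theorem 4.2.** *Fix $\gamma\in(0,1]$ and $\varepsilon>0$. Under H, and hence under SETH, no algorithm computes $f(Q)$ for all $Q\le d^\gamma$ on $d$ weighted points in time $O(d^{1+\gamma-\varepsilon})$.*

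**Proof.** Given a formula on $n$ variables, apply Proposition 3.1 with $\nu=\lceil\gamma n/(1+\gamma)\rceil$ and $\nu'=\max(0,n-2\nu)$. Put

$$
D=2^{\nu'}R,\qquad \Sigma_i=\bigcup_\alpha(\alpha R+\Sigma_i^\alpha)\subset[0,D),\qquad \eta=D^{-5}.
$$

By (ii), a walk through the $\Sigma_i$ keeps the same $\alpha$. So $F$ is satisfiable exactly when, for some $0\le\delta<P$, a $\delta$-walk has $\phi_i\in\Sigma_i$ for all $i$. We may assume that no $\Sigma_i$ is empty. Let $M$ be a power of two of order $P\log^2P$.

*Construction.* We use four kinds of sites.

1. The sites of Section 4.1 without the terminal, translated so that the last has abscissa $-0.9$.
2. A *selector row* of sites $(t_\delta,e_\delta)$ for $0\le\delta<P$. With $\xi_\delta=-(\delta+\frac12)/(20P)$, these are given by $(t_0,e_0)=(-\eta/2,0)$ and
$$
t_\delta-t_{\delta+1}=\frac{\eta g}{1-\xi_\delta},\qquad e_\delta-e_{\delta+1}=\xi_\delta(t_\delta-t_{\delta+1}).
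$$
Thus $|t_\delta|,|e_\delta|\le\eta D\le M^{-2}$ and $t_\delta-e_\delta=-\eta\kappa_\delta$, where $\kappa_\delta=g\delta+\frac12$.
3. Rows $i=0,\dots,H$, with abscissas $i+1+\eta\phi$ for $\phi\in\Sigma_i$. The lift is $-\eta^2\phi^2/4$ in rows $0$ and $H$, and zero in the others.
4. The mirror images of the sites in 1 and 2 under $t\mapsto H+2-t$.

Up to $O(\eta D)$, the values following the left steering device are $-0.9$, then $\xi_{P-2}<\dots<\xi_0$, then $1$. The values inside row $i$ increase and are close to $2i+2$, and those between rows are close to the odd integers in between. The right end is symmetric, so the list is admissible.

*Selecting $\delta$.* Fix $\delta$, and put $\ell=1+\delta/(10P)$ and $\tau_\delta=2\ell^3/3$. A $\tau_\delta$-optimal path has exactly one vertex in each row, selector rows included. Indeed, by (4), splitting a step that skips a row gains more than $1.4$. Two vertices in a row would enclose a group of weight $O(\eta D)$, which can be merged with a neighbor at cost $o(1)$.

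Proposition 4.1 applies to the part of the path ending in the left selector row. By (1), the two groups that meet there have means $-\ell+O(\log M/M)$ and $1+O(\eta D)$. Their midpoint is $-\delta/(20P)+o(1/P)$. By (F1), the vertex must be $(t_\delta,e_\delta)$. Symmetrically, the path uses the mirror image of this site.

*Cost of the middle part.* For a step of length $1+\chi$, expanding (2) to second order in $(\chi,e,e')$ gives

$$
\tfrac13+\chi+\chi^2+2(1+\chi)(e+e')-(e'-e)^2 .
$$

Sum this over the steps between the two selector sites. The terms $\chi$ telescope. The lifts of rows $0$ and $H$ cancel the terms $\eta^2\phi_0^2$ and $\eta^2\phi_H^2$ from the two outer steps. Those steps leave the cross terms $-2\eta(t_\delta-e_\delta)(\phi_0-\phi_H)$. Up to $O(H\eta^3D^3)=o(\eta^2)$, the part that depends on the $\phi_i$ is therefore

$$
\eta^2\Big(\sum_{i=1}^H(\phi_i-\phi_{i-1})^2-2\kappa_\delta(\phi_H-\phi_0)\Big).
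$$

The path has at most $K=O(M+H)$ steps. Completing the square, we obtain

$$
\min_{Q\le K}\big(E(Q)+\tau_\delta Q\big)=B_\delta+\eta^2\min_{\phi_i\in\Sigma_i}\sum_{i=1}^H(\phi_i-\phi_{i-1}-\kappa_\delta)^2+o(\eta^2), \tag{6}
$$

where $B_\delta$ does not depend on the sets $\Sigma_i$.

The minimum on the right equals $H/4$ if a $\delta$-walk exists, and is at least $H/4+2$ otherwise. Build a second instance with every $\Sigma_i=\{0,\dots,D-1\}$, for which it always equals $H/4$. Given the two curves, we evaluate the left side of (6) for all $\delta$ from the lower envelope of $K$ lines, in $O(K\log K)$ operations. The formula is satisfiable exactly when the two instances differ by less than $\eta^2$ for some $\delta$.

*Size and precision.* The instances have at most $2^{n/(1+\gamma)+o(n)}$ points, and $K\le2^{\gamma n/(1+\gamma)+o(n)}$. Splitting a point into equal copies does not change $f$, so we can pad to $d=2^{n/(1+\gamma)+o(n)}$ with $K\le d^\gamma$.

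Since $f(Q)=\min_v\sum_j\omega_j\min_q(x_j-v_q)^2$, it is $d^{O(1)}$-Lipschitz in the values and weights of these instances. Rounding the data to multiples of $d^{-C'}$, for a large constant $C'$, therefore changes $f$ by $o(\eta^2)$. Rescaling gives integers of $O(\log d)$ bits, for which additive error $1$ is negligible. Assuming $\varepsilon<\gamma$, as we may, the supposed algorithm decides $F$ in time $2^{(1-\varepsilon/(1+\gamma))n+o(n)}$, contradicting H. ∎

Overall, the $O(dK)$ bound of Wu [1991] is optimal up to subpolynomial factors, and the complete curve needs time $d^{2-o(1)}$. For unit weights, Theorem 3.2 is tight at $K=4\sqrt d$, but the exponent of the complete curve remains undetermined between $3/2$ and $2$. Neither theorem rules out fast approximation within a constant relative error.

## 5. Sparse and clustered projections

We now take unit weights and $1\le Q\le k\le d$, and solve

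$$
\begin{array}{ll}
\text{minimize} & \|x-w\|_2^2\\
\text{subject to} & w \text{ has at most } k \text{ nonzero entries, taking at most } Q \text{ values.}
\end{array}
$$

Both budgets must be shared between positive and negative entries. Roulet et al. [2015] do this by tabulating every cluster count for each sign. The results above suggest that such tables are expensive, so we avoid them.

### 5.1. Formulation

As they observe, the problem is to choose disjoint groups maximizing the *gain* $\sum s\mu^2$, where $s$ and $\mu$ are the size and mean of a group. Setting $w_i=0$ whenever $w_ix_i\le0$ does no harm, so each group can be taken of one sign.

Form two lists, or *sides*, holding the $k$ largest magnitudes of each sign in decreasing order. Pad them with zeros, which leaves the optimal value unchanged. A *solution* consists of $Q$ disjoint, possibly empty groups, each within one side, with at most $k$ entries in all.

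On one side, moving the support to the leading entries and regrouping optimally into intervals does not lower the gain. We can thus *normalize* each side to a chain $0=u_0\le\dots\le u_m$ with empty groups first, keeping its numbers of groups and entries. Writing $\Gamma(u,v)$ for the gain of the interval $(u,v]$, (F3) gives

$$
\Gamma(u,v')+\Gamma(v,u')\ge\Gamma(u,u')+\Gamma(v,v')\qquad(u\le v\le v'\le u'). \tag{7}
$$

Let $T$ hold the $k$ largest of the $2k$ entries, with ties broken so that $T$ is a prefix of each side. Let $\theta$ be its smallest entry. The *reference* is a best solution supported in $T$.

To compute it, restore the signs in $T$, insert a marked zero, and charge the interval containing that zero its sum of squares. These costs are Monge, being the limit of (F3) as the weight of the marked zero grows. A best partition into $Q+1$ nonempty intervals gives a reference with $Q$ nonempty groups.

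### 5.2. Proximity

**Proposition 5.1.** *There is an optimal solution whose chain $(u_i)_{i\le m}$ on each side satisfies*

$$
|m-p|\le2,\qquad v_{i-4}\le u_i\le v_{i+4},
$$

*where $(v_i)_{i\le p}$ is the reference chain on that side, extended by $v_i=0$ for $i<0$ and $v_i=k$ for $i>p$.*

**Proof.** Among normalized optimal solutions, minimize first the number $r$ of entries outside $T$, then the size of the support, then $|m-p|$. The last quantity is the same on both sides. Call the result the *optimum*. If $r=0$, the reference is itself optimal, so assume $r>0$.

No nonempty group of the optimum lies outside $T$. Otherwise, at least $r$ entries of $T$ are unused, all on the other side. Replacing the group by equally many of them lowers $r$ without lowering the gain.

We use three moves. Each passes one group between the optimum and the reference, respects their support constraints, and does not lower their total gain.

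*(a) Prefix exchange.* This is the path swap of Aggarwal et al. [1994]. Suppose $u_{i+1}\le v_i$ for some $i\le\min(m-1,p)$, and take the least such $i$. If $i=0$, pass an empty group. Otherwise $v_{i-1}<u_i\le u_{i+1}\le v_i$, and by (7) we may use the chains

$$
(v_0,\dots,v_{i-1},u_{i+1},\dots,u_m),\qquad(u_0,\dots,u_i,v_i,\dots,v_p).
$$

Supports and later groups are unchanged. The same move applies with the roles reversed.

*(b) The optimum has two consecutive nonempty groups beyond $v_p$.* The second meets $T$, so the first lies in $T$. Pass the first to the reference. The support of the optimum shrinks.

*(c) The reference has two consecutive groups beyond $u_m$.* Let the first have size $s$, and let their means be $\mu\ge\mu'\ge\theta$. Merge them in the reference. By (F2), this loses at most $s(\mu-\mu')^2\le s(\mu^2-\theta^2)$. Add the first group to the optimum, and delete $\min(r,s)$ of the optimum's entries outside $T$. Each deletion loses at most $\theta^2$, so the optimum gains at least $s(\mu^2-\theta^2)$. Its support keeps its size or falls inside $T$, and $r$ decreases.

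After one move in each direction, both solutions again have $Q$ groups. The reference cannot have improved, so the other solution is still optimal. Normalizing it does not increase $r$ or its support size.

Suppose $m\ge p+3$ on one side. Either $u_{p+1}\le v_p$ and (a) applies, or (b) applies. On the other side the reference has at least three extra groups, and likewise returns one by (a) or (c). This contradicts our choice of optimum. Hence $|m-p|\le2$.

Next, with $u_i=0$ for $i<0$, we have on each side

$$
v_{m-4}\le u_m,\qquad u_{p-4}\le v_p. \tag{8}
$$

If the first inequality fails, the optimum passes a group by (a). The two reference groups following $v_{m-4}$ survive this move, and (c) applies to them. If the second fails, the reference passes a group by (a), and (b) applies to the two groups following $u_{p-4}$. Either case contradicts our choice.

Finally, take the coordinatewise maximum and minimum of $(u_i)_{0\le i\le m}$ and $(v_{i-4})_{0\le i\le m}$. By (7), this does not lower their total gain. By (8), the maximum ends at $u_m$. The minimum, followed by the rest of $v$, is a valid replacement for the reference chain, so it cannot improve on it. Thus replacing $u_i$ by $\max(u_i,v_{i-4})$ preserves optimality, and it preserves (8). The same argument for $(v_i)_{0\le i\le p}$ and $(u_{i-4})_{0\le i\le p}$ lets us replace $u_i$ by $\min(u_i,v_{i+4})$. ∎

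### 5.3. Complexity

We use the theorem of Chi and Lian [2026]. In a complete acyclic graph on $N$ nodes with Monge weights available in constant time, a shortest path with a prescribed number of links can be found deterministically in $O(N\log N)$ operations.

**Theorem 5.2.** *An exact Euclidean projection on $k$-sparse vectors with at most $Q$ nonzero values can be computed deterministically in $O(d+k\log k)$ arithmetic operations and comparisons.*

**Proof.** Selection and sorting produce the two sides in $O(d+k\log k)$. Prefix sums give interval costs in constant time, so the reference takes $O(k\log k)$.

On each side, let $I_0=\{0\}$ and let $I_i$ be the integers in $[v_{i-4},v_{i+4}]$ for $1\le i\le p+2$. Then $\sum_i|I_i|=O(k)$. Starting from $V_0(0)=0$, compute

$$
V_i(j)=\max_{u\in I_{i-1},\;u\le j}V_{i-1}(u)+\Gamma(u,j),\qquad j\in I_i.
$$

By (7), the largest maximizer is nondecreasing in $j$, so divide and conquer fills all layers in $O(k\log k)$.

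Proposition 5.1 leaves at most five ways to share the $Q$ groups between the sides. For each, prefix maxima give the best pair of endpoints with sum at most $k$, in time $O(k)$. Every candidate is feasible and one is optimal. Backtracking recovers its groups. ∎

No better bound holds uniformly in $Q$ for algebraic computation trees. The input must be read, and for $k$ positive entries and $Q=k-1$ the projection decides element distinctness, which needs $\Omega(k\log k)$ operations [Ben-Or, 1983].

## References

- A. Abboud and K. Bringmann. Tighter connections between Formula-SAT and shaving logs. *ICALP*, 2018.
- A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.
- A. Aggarwal, B. Schieber and T. Tokuyama. Finding a minimum-weight k-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry*, 12:263–280, 1994.
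- K. Axiotis and C. Tzamos. Capacitated dynamic programming: faster knapsack and graph algorithms. *ICALP*, 2019.
- R. Bellman. A note on cluster analysis and dynamic programming. *Mathematical Biosciences*, 18, 1973.
- M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.
- P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
- S. Chi and J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
- A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider and M. Song. Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.
- R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 2001.
- V. Roulet, F. Fogel, A. d'Aspremont and F. Bach. Learning with clustering structure. arXiv:1506.04908, 2015.
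- B. Schieber. Computing a minimum weight k-link path in graphs with the concave Monge property. *Journal of Algorithms*, 29:204–222, 1998.
- L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
- X. Wu. Optimal quantization by matrix searching. *Journal of Algorithms*, 12, 1991.
- J. Yu and B. Jin. Exact polynomial-time algorithms for weighted partial K-means with individual exclusion costs. arXiv:2612.05325, 2026.
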